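# The Stein Distance Between Nearby Densities: A Sharp Ball–Box Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometry behind Stein variational gradient descent (SVGD) has two descriptions: a Hilbert norm on infinitesimal perturbations of a density, and a geodesic distance. We ask how far apart two nearby densities really are in this distance, and answer for the Gaussian kernel on the torus of any dimension. An explicit formula in Fourier coefficients gives the length of a transport map, and the distance of a density from the uniform one, up to a power $1+o(1)$. The formula is sub-Riemannian, with infinitely many layers. It gives the exact Hölder exponent of the cost of adding a Gaussian bump of any width. We also show that the Riemannian first-order formula holds on a dense set of tangent directions but fails for a generic one. On the circle, changing the inverse temperature of a von Mises distribution by $\epsilon$ costs $\exp(-(1+o(1))(\log\log(1/\epsilon))^2/\sigma^2)$, where $\sigma$ is the bandwidth.

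## 1 Introduction

SVGD [1] moves a distribution towards a target using velocity fields from a reproducing kernel Hilbert space (RKHS) $\mathcal H$. Liu [2] identified its continuous limit as a gradient flow of the KL divergence for a metric $W_{\mathcal H}$, which is introduced there in two ways. First, the distance from $q$ to $q+qf\,dt$ is declared to be $\|f\|_{\mathcal H_q}dt$, for a Hilbert norm built from the Stein operator. Second, the distance between two densities is the least $\mathcal H$-length of a flow carrying one to the other. The first definition is read as the Riemannian metric of the second.

This picture is the basis of a formal second-order calculus [3], a large deviation theory [4], and transport algorithms [5]. For smooth kernels on the torus, the metric tensor is known not to be defined on all smooth perturbations [6]. None of this determines the distance from $q$ to a given nearby density, or says whether the two definitions agree.

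The difficulty is that the endpoint must be reached exactly, while the Gaussian RKHS is not closed under products, Lie brackets or composition. Even the straight line from $1$ to $1+\epsilon\cos x$ requires a velocity field with complex poles, which is not in $\mathcal H$. In this work we determine the small balls of $W_{\mathcal H}$ for the Gaussian kernel, with sharp constants in the exponent. The result is an infinite-dimensional counterpart of the ball–box theorem of sub-Riemannian geometry [7]. We use it to compute distances along mixtures, tangent lines and tempering paths.

## 2 The Stein Distance

We work on $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$ with normalized Lebesgue measure, so the uniform density is $1$. The kernel is the periodic Gaussian of bandwidth $\sigma$:
$$
k(x,x')=\sum_{m\in\mathbb Z^d}e^{-2a|m|^2}e^{im\cdot(x-x')},\qquad \|\phi\|_{\mathcal H}^2=\sum_m|\hat\phi(m)|^2e^{2a|m|^2},\qquad a:=\sigma^2/4 .
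$$
Here $\phi$ is a real vector field. Maps of the torus are identified with lifts $T=\mathrm{id}+f$, where $f$ is continuous and periodic. The *length* of $T$ is
$$
\ell(T)=\inf\Big\{\int_0^1\|\phi_t\|_{\mathcal H}\,dt\ :\ T\text{ is the time-one map of }\dot x=\phi_t(x)\Big\},
$$
with $\inf\emptyset=\infty$. Fields in $\mathcal H$ are Lipschitz, so the geodesic distance of [2] is
$$
W_{\mathcal H}(q,p)=\inf\{\ell(T):\ T\text{ pushes }q\text{ forward to }p\}. \tag{1}
$$

We use the following standard facts [8]. The length is subadditive under composition, $\ell(T^{-1})=\ell(T)$, and $T$ has Lipschitz constant at most $e^{C\ell(T)}$. Weak convergence of fields in $L^2([0,1],\mathcal H)$ implies uniform convergence of their time-one maps. After reparametrizing to constant speed, this shows that $\ell$ is lower semicontinuous under uniform convergence.

The tangent space of [2] is $\mathcal H_q=\{\nabla\cdot(q\phi)/q:\phi\in\mathcal H\}$, where the norm of $f$ is the least $\|\phi\|_{\mathcal H}$ among fields representing it. At the uniform density, $f$ has mean zero, the optimal velocity is $\psi_f=-\nabla\Delta^{-1}f$, and
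$$
\|f\|_{\mathcal H_1}^2=\sum_{m\ne0}|m|^{-2}|\hat f(m)|^2e^{2a|m|^2}.
$$
Agreement of the two definitions would mean
$$
W_{\mathcal H}(1+\epsilon f,\,1)=\epsilon\|f\|_{\mathcal H_1}+o(\epsilon)\qquad(\epsilon\to0^+). \tag{2}
$$

The length $\ell$ is also the basic object of diffeomorphic shape analysis. The maps generated by a class of vector fields have been identified for Sobolev spaces [9] and for many classes that are stable under composition [10]. Arguillère and Trélat [11] treat smoother RKHSs as sub-Riemannian structures. Approximate reachability by Lie brackets is proved in [11, 13], and exact reachability for families closed under multiplication by smooth functions in [12]. These results do not give the size of $W_{\mathcal H}$ for the Gaussian kernel.

## 3 Local Structure of the Stein Distance

This section states the results; the longer proofs are in the appendix. We describe the small balls of $W_{\mathcal H}$ in Section 3.1 and compute distances along straight lines in Section 3.2. Section 3.3 examines formula (2), and Section 3.4 treats tempering paths. Section 3.5 compares the result with the Wasserstein and Sobolev geometries.

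### 3.1 The Ball–Box Theorem

A field of norm $\delta$ has amplitude at most $\delta e^{-a|m|^2}$ at frequency $m$. A commutator of $j$ such fields, each with frequency near $m/j$, has amplitude about $\delta^je^{-a|m|^2/j}$ at $m$. Choosing the best $j$ for each frequency suggests the gauge
$$
\mathcal N(f)=\sup_{m\in\mathbb Z^d}\ \inf_{j=1,2,\dots}\Big(|\hat f(m)|\,e^{a|m|^2/j}\Big)^{1/j}\ \in[0,1]. \tag{3}
$$

Commutators alone do not justify (3). They leave a remainder at every order, and the number of flows they use grows with the order. The next lemma removes the remainder exactly. Write $\|f\|_w=\sum_m|\hat f(m)|e^{w|m|}$.

**Lemma 3.1.** *For every $\kappa\in(0,1)$ there is $A$ such that, for all $w\ge A$,*
$$
\|T-\mathrm{id}\|_w\le e^{-Aw^2}\quad\Longrightarrow\quad \ell(T)\le e^{-(1-\kappa)w^2/\sigma^2}.
$$

**Theorem 3.2.** *For every $\eta\in(0,1)$ there is $\delta_*=\delta_*(\eta,d,\sigma)>0$ such that the following hold for $0<\delta<\delta_*$.*

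*1. For any map $T$, if one of $\ell(T)$ and $\mathcal N(T-\mathrm{id})$ is at most $\delta$, the other is at most $\delta^{1-\eta}$.*

*2. For any density $q$, if one of $W_{\mathcal H}(q,1)$ and $\mathcal N(q-1)$ is at most $\delta$, the other is at most $\delta^{1-\eta}$.*

In other words, uniformly as either side tends to zero,
$$
\ell(T)=\mathcal N(T-\mathrm{id})^{1+o(1)},\qquad W_{\mathcal H}(q,1)=\mathcal N(q-1)^{1+o(1)}.
$$

**Remark.** *The $j$-th layer in (3) has the Fourier decay of the Gaussian RKHS with bandwidth $\sigma/\sqrt j$. The tangent space accounts for the first layer only. Through (1), part 1 applies to any pair of densities.*

### 3.2 Distances Along Straight Lines

Let $g_\tau$ be the wrapped normal density with covariance $\tau^2I$.

**Corollary 3.3.** *1. With $\theta=2\tau^2/\sigma^2$, as $\epsilon\to0^+$,*
$$
W_{\mathcal H}\big((1-\epsilon)+\epsilon g_\tau,\ 1\big)=\epsilon^{\alpha+o(1)},\qquad \frac1\alpha=\max_{j=0,1,2,\dots}\big[\,2j+1-\theta j(j+1)\,\big].
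$$

*2. Let $f$ be continuous with mean zero, and let $r=\liminf_{|m|\to\infty}|m|^{-1}\log(1/|\hat f(m)|)$ be its radius of analyticity. Then $W_{\mathcal H}(1+\epsilon f,1)\to0$ if and only if $r=\infty$. If $r<\infty$, the lower limit is positive. The lower and upper limits are both $\exp(-(1+o(1))r^2/\sigma^2)$ as $r\to\infty$, uniformly in $f$.*

*Proof.* For $D>0$ put
$$
h_D(m)=\min_{j\ge1}\big(jD+a|m|^2/j\big).
$$
Then $\mathcal N(f)\le e^{-D}$ if and only if $|\hat f(m)|\le e^{-h_D(m)}$ for all $m$.

1. Let $G(x)=\min_j(j+x/j)$ and $x_m=a|m|^2/D$. Since $\hat g_\tau(m)=e^{-\theta a|m|^2}$, the condition $\mathcal N(\epsilon(g_\tau-1))\le e^{-D}$ reads
$$
\log(1/\epsilon)\ge D\sup_{m\neq0}\,[G(x_m)-\theta x_m].
$$
The function $G$ is concave and piecewise linear, with vertices $(j(j+1),2j+1)$ for $j\ge0$. The points $x_m$ become dense as $D\to\infty$, so the supremum tends to $1/\alpha$. Apply Theorem 3.2.

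2. Optimizing over real $j$ and rounding up gives
$$
\sigma\sqrt D\,|m|\le h_D(m)\le\sigma\sqrt D\,|m|+D. \tag{4}
$$
Hence $\mathcal N(\epsilon f)\to e^{-r^2/\sigma^2}$. Apply Theorem 3.2 again. ∎

**Remark.** *The exponent $\alpha$ equals $1$ for $\theta\ge1$ and $1/j$ for $\theta=1/j$, and $1/\alpha$ is linear in between. Every exponent in $(0,1]$ occurs.*

### 3.3 The Riemannian Formula

Formula (2) is finer than Theorem 3.2, because it detects logarithmic factors. It fails in general, but holds if the direction is slightly smoother than the kernel requires.

**Theorem 3.4.** *Let $f\neq0$ be continuous with mean zero, and put $W(\epsilon)=W_{\mathcal H}(1+\epsilon f,1)$.*

*1. We have $\liminf_{\epsilon\to0^+}W(\epsilon)/\epsilon\ge\|f\|_{\mathcal H_1}$, where the norm may be infinite. If $f\in\mathcal H_1$, then $W(\epsilon)=\epsilon^{1+o(1)}$.*

*2. If $|\hat f(m)|\le Ce^{-\theta a|m|^2}$ for some $\theta>1$, then (2) holds.*

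*3. For all $f$ in a dense $G_\delta$ subset of $\mathcal H_1$, $\limsup_{\epsilon\to0^+}W(\epsilon)/\epsilon=\infty$. One such tangent vector is*
$$
f(x)=\sum_{l\ge1}\frac{2^l}{l}\,e^{-a4^l}\cos(2^lx_1). \tag{5}
$$

**Remark.** *Part 3 has a simple cause. A short flow that creates a density wave at frequency $n$ also creates its second harmonic. For suitable $\epsilon$, cancelling the harmonic costs at least a constant times $|n|^{1/2}$ as much as creating the wave.*

### 3.4 Tempering Paths

Away from the uniform density, even an exponential family can fail to be Hölder continuous.

**Theorem 3.5.** *Let $d=1$, let $V$ be a real trigonometric polynomial of degree $K\ge1$, and let $p_\beta\propto e^{-\beta V}$. For every $\beta>0$, as $\epsilon\to0^+$,*
$$
W_{\mathcal H}(p_{\beta+\epsilon},p_\beta)=\exp\Big(-(1+o(1))\,\frac{(\log\log(1/\epsilon))^2}{\sigma^2K^2}\Big).
$$

**Remark.** *A rectifiable curve has finite metric speed at almost every parameter value. So every arc of this tempering path has infinite Stein length. A method that follows the path with Gaussian RKHS velocities, in the manner of [5], can do so only approximately.*

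### 3.5 Comparison with Wasserstein and Sobolev Geometries

The 2-Wasserstein distance linearizes to a weighted $H^{-1}$ norm [17]. It is therefore of order $\epsilon$ in all the smooth examples above. For Sobolev kernels of order $s>d/2+1$, the maps of finite length form a Hilbert manifold with a strong Riemannian metric [9]. In both cases a single Hilbert norm governs the local geometry. For the Gaussian kernel, the distance along a real-analytic curve of densities can be linear, Hölder of any order, slower than every power, or bounded away from zero.

The commutator part of our proof follows the classical ball–box argument [7], with brackets of Fourier modes as in [13]. Lemma 3.1 uses compositional splittings in the tradition of Cartan's lemma and Forstnerič's splitting theorem [14]. The new step is to combine a splitting of frequency space into thin convex bodies with conjugation by Möbius flows. This enlarges the domain of holomorphy of each factor at a cost with the optimal exponent.

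## 4 Conclusion and Open Questions

We determined the small balls of the Gaussian Stein distance on the torus up to a power $1+o(1)$, and showed that the Riemannian first-order formula is generically false. The argument gives no useful rate for the $o(1)$. It would be interesting to know whether the true loss is only a power of $\log(1/\delta)$. We also do not know exactly which tangent vectors satisfy (2). Other open problems are to extend Theorem 3.2 to $\mathbb R^d$, where tails matter, and to find the constant in Theorem 3.5 for $d\ge2$.

## Appendix A. Local Structure of the Stein Distance

Constants may depend on $d$, $\sigma$ and any parameters declared fixed.

### A.1 Weighted Fourier Norms

A *weight* is an even subadditive function $h$ on $\mathbb Z^d$ with $h(m)\ge|m|$. The norm $\|f\|_h=\sum_m|\hat f(m)|e^{h(m)}$ is submultiplicative. A number $w$ in place of a weight stands for $w|m|$, and $h+w$ stands for $h(m)+w|m|$. Let $\mathcal U(h,\epsilon)$ be the set of real maps with $\|T-\mathrm{id}\|_h\le\epsilon$. For $\epsilon\le1$ these are diffeomorphisms.

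If $\|g\|_h,\|g'\|_h\le1$, expanding $e^{im\cdot g}$ in a power series gives
$$
\|f\circ(\mathrm{id}+g)\|_h\le\|f\|_{h+1},\qquad \|f\circ(\mathrm{id}+g)-f\circ(\mathrm{id}+g')\|_h\le\|f\|_{h+2}\|g-g'\|_h. \tag{A.1}
$$

**Lemma A.1.** *Let $T$ be a finite composition of maps $\mathrm{id}+f_i$ and of time-one maps of fields $\phi^i_t$. Suppose that $\sum\|f_i\|_{h+2}+\sum\int\|\phi^i_t\|_{h+2}\,dt\le\rho\le1/2$. Then*
$$
\|T-\mathrm{id}\|_h\le\rho,\qquad \Big\|T-\mathrm{id}-\sum f_i-\sum\int\phi^i_t\,dt\Big\|_h\le\rho^2 .
$$

*Proof.* Each factor updates the displacement $g$, either to $g+f_i\circ(\mathrm{id}+g)$ or by solving $g_t=g_0+\int_0^t\phi^i_s\circ(\mathrm{id}+g_s)\,ds$. By (A.1), Picard iteration for this equation is a contraction, and $\|g\|_h\le\rho$ throughout. The second bound follows from (A.1) with $g'=0$. ∎

The same proof works for complex fields. It gives holomorphic dependence on a complex scalar multiplying the fields.

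The function $h_D$ is subadditive, because $|m+m'|^2/(j+j')\le|m|^2/j+|m'|^2/j'$. By (4) it is a weight for large $D$. If $j$ attains the minimum in $h_D(m)$, comparison with $j\pm1$ gives
$$
j(j-1)D\le a|m|^2\le j(j+1)D. \tag{A.2}
$$
In particular $|m|\le j\sqrt{2D/a}$. So for $\kappa\in(0,1)$ and $r\ge0$,
$$
h_{(1-\kappa)D}(m)+r|m|\le h_D(m)-j\big(\kappa D-r\sqrt{2D/a}\big). \tag{A.3}
$$
Fix $\kappa$ and $r$, use (A.3) with $r+1$, and sum over $m$. For large $D$,
$$
|\hat f(m)|\le(1+|m|)e^{-h_D(m)}\ \ \forall m\quad\Longrightarrow\quad\|f\|_{h_{(1-\kappa)D}+r}\le e^{-\kappa D+O(\sqrt D)}. \tag{A.4}
$$
Since $|\hat\phi(m)|\le\|\phi\|_{\mathcal H}e^{2D-h_{2D}(m)}$, the case $\kappa=1/2$ yields
$$
\|\phi\|_{h_D+r}\le e^{D+O(\sqrt D)}\|\phi\|_{\mathcal H}. \tag{A.5}
$$
The expression $\det(I+\nabla f)-1$ is a polynomial in $\nabla f$ with no constant term. So if $\ell(T)\le e^{-(1+c)D}$ for a fixed $c>0$, Lemma A.1 and (A.5) give
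$$
\|T-\mathrm{id}\|_{h_D+r}+\|\det\nabla T-1\|_{h_D+r}\le\ell(T)\,e^{D+O(\sqrt D)}. \tag{A.6}
$$

Let $f$ have mean zero and $\|f\|_{h+2}\le1/4$. Moser's field [15], $\phi_t=\psi_f/(1+tf)$, transports $1$ to $1+f$. A geometric series gives
$$
\|\phi_t\|_{h+2}\le2\|f\|_{h+2},\qquad\|\phi_t-\psi_f\|_{h+2}\le2\|f\|_{h+2}^2. \tag{A.7}
$$
This field need not belong to $\mathcal H$.

Finally, for sets of diffeomorphisms, we write
$$
\mathcal U\xrightarrow{\ M,\ c\ }\mathcal V
$$
if every $T\in\mathcal U$ is a composition, in some order, of at most $M$ maps from $\mathcal V\cup\mathcal V^{-1}$ and finitely many maps of total length at most $c$. We call this a *reduction* with *cost* $c$. Reductions $(M,c)$ and $(M',c')$ combine to give $(MM',c+Mc')$.

### A.2 Proof of Theorem 3.2

Suppose $\ell(T)\le2\delta$, and put $D=(1-\eta)\log(1/\delta)$. For small $\delta$, both norms in (A.6) are at most $1$. Hence $\mathcal N(T-\mathrm{id})$ and $\mathcal N(\det\nabla T-1)$ are at most $\delta^{1-\eta}$. If $T$ pushes $q$ to $1$, then $q=\det\nabla T$. This proves one direction of both parts.

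Conversely, let $\mathcal N(f)\le\delta$. Put $\kappa=\eta/10$, $c=\kappa/2$ and $D_0=(1-\kappa)\log(1/\delta)$. In part 1 take $T=\mathrm{id}+f$. In part 2 take the Moser map from $1$ to $q=1+f$. By (A.4), (A.7) and Lemma A.1, in both cases $T\in\mathcal U(h_{D_0},e^{-cD_0})$.

Take $A=A(\kappa)$ from Lemma 3.1, and fix an integer $J\ge\max(2,\,2A\sigma^2/\kappa)$. Let $D_s=(1-c/J^2)^sD_0$, and let $S$ be the first index with $D_S\le(1-\kappa)D_0$. Then $S$ does not depend on $\delta$, and $D_S\ge(1-2\kappa)D_0$.

Apply Lemma A.2 below $S$ times. Step $s$ multiplies the size by $e^{-J(D_s-D_{s+1})/2}$. So, at cost at most $Se^{-D_S}$, the map $T$ reduces to one element of
$$
\mathcal U(h_{D_S},e^{-J\kappa D_0/2})\subset\mathcal U(w,e^{-Aw^2}),\qquad w=\sigma\sqrt{D_S}.
$$
The inclusion uses (4). Lemma 3.1 now gives $\ell(T)\le Se^{-D_S}+e^{-(1-\kappa)D_S}\le\delta^{1-\eta}$ for small $\delta$. ∎

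**Lemma A.2.** *Fix $c\in(0,1)$ and an integer $J\ge2$. For large $D$ and all $\epsilon\le e^{-cD}$, with $D'=(1-c/J^2)D$,*
$$
\mathcal U(h_D,\epsilon)\xrightarrow{\ 1,\ e^{-D}\ }\mathcal U\big(h_{D'},\ \epsilon e^{-cD/(2J)}\big).
$$

*Proof.* Let $T=\mathrm{id}+f$, and let $j(m)$ be the least minimizer in $h_D(m)$. Write $f=f^{\rm lo}+f^{\rm hi}$, where $f^{\rm lo}$ contains the frequencies with $j(m)\le J$. These satisfy $|m|=O(\sqrt D)$ by (A.2). By (A.3),
$$
\|f\|_{h_{D'}+2}\le\epsilon,\qquad\|f^{\rm hi}\|_{h_{D'}}\le\epsilon e^{-cD/J}.
$$

*Writing $f^{\rm lo}$ as a sum of brackets.* Fix a low frequency $m$ and a coordinate vector $\mathbf e_r$, and put $j=j(m)$. For $Z_l=e^{im_l\cdot x}\mathbf e_r$ with $m_1+\dots+m_j=m$,
$$
[Z_j,[\dots,[Z_2,Z_1]]]=i^{j-1}\prod_{l=2}^j\Big(m-2m_l-\sum_{l'>l}m_{l'}\Big)_r\ e^{im\cdot x}\mathbf e_r .
$$
Choose $m_j,\dots,m_2$ in this order. For each, round $m/j$ down coordinatewise, and add $\mathbf e_r$ if the corresponding factor would otherwise vanish. The product is then a nonzero integer, and $m_l=m/j+O(1)$ for all $l$, including $l=1$.

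Expand each $Z_l$ into its cosine and sine parts. This writes $-\mathrm{Re}(\hat f_r(m)e^{im\cdot x})\mathbf e_r$ as a sum of $2^j$ real brackets, with coefficients of modulus at most $|\hat f(m)|\le\epsilon e^{-jD-a|m|^2/j}$. Distribute each coefficient evenly among the $j$ fields, putting its sign on the first. Summing over $m$ and $r$ expresses $-f^{\rm lo}$ as a sum of $O(D^{d/2})$ brackets $Y=[X_j,[\dots,X_1]]$. Since $a|m_l|^2=a|m/j|^2+O(\sqrt D)$, their fields satisfy
$$
\|X_l\|_{\mathcal H}\le\epsilon^{1/j}e^{-D+O(\sqrt D)},\qquad\|X_l\|_{h_D+4}\le\rho_j:=\epsilon^{1/j}e^{O(\sqrt D)}=o(1).
$$

*Realizing the brackets.* Let $\Gamma(s)$ be the iterated group commutator of the flows of $sX_1,\dots,sX_j$. It consists of at most $4^j$ flows. With the appropriate ordering, the classical commutator formula [16] states that $\Gamma(s)(x)=x+s^jY(x)+o(s^j)$ as $s\to0$.

By Lemma A.1, $\Gamma(s)-\mathrm{id}$ is holomorphic in $s$ and has $\|\cdot\|_{h_D+2}$-norm at most $1/2$ on the disc $|s|<(2\cdot4^j\rho_j)^{-1}$. Cauchy's estimates give
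$$
\|Y\|_{h_D+2}\le\epsilon e^{O(\sqrt D)},\qquad\|\Gamma(1)-\mathrm{id}-Y\|_{h_D+2}\le\epsilon^{1+1/J}e^{O(\sqrt D)}.
$$
The maps $\Gamma(1)$ have total length at most $\epsilon^{1/J}e^{-D+O(\sqrt D)}\le e^{-D}$. Let $T'$ be the composition of $T$ with all of them. By Lemma A.1,
$$
\|T'-\mathrm{id}\|_{h_{D'}}\le\epsilon e^{-cD/J}+(\epsilon^{1+1/J}+\epsilon^2)e^{O(\sqrt D)}\le\epsilon e^{-cD/(2J)}. \qquad∎
$$

### A.3 Proof of Lemma 3.1

The proof rests on the following reduction, established in Section A.4.

**Lemma A.3.** *Fix $\kappa\in(0,1/10)$ and $R\ge1$. For every sufficiently large $B$ the following holds. If $N,w\ge B$, $t=Nw$ and $\epsilon\le e^{-Bt}$, then*
$$
\mathcal U(w,\epsilon)\xrightarrow{\ e^{4Rt},\ \ e^{aN^2-(1-4\kappa)t}\ }\mathcal U(2Rw,\ e^{Bt/2}\epsilon).
$$

*Step 1: a bound with some exponent.* Use Lemma A.3 with $\kappa=1/32$, $R=16$ and an integer $B\ge140$. Put $J=256B$, $\gamma=1/(aJ^2)$ and $N=\gamma w$, so that $t=\gamma w^2$. For large $w$,
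$$
\mathcal U(w,e^{-Bt})\xrightarrow{\ e^{64t},\ e^{-3t/4}\ }\mathcal U(32w,e^{-Bt/2}).
$$

We now make each factor smaller. Put $\Delta=16w/J\ge2$. Given $\mathrm{id}+f\in\mathcal U(w'+\Delta,\epsilon)$ with $\epsilon\le e^{-Bt/2}$, compose it with the flow of minus the part of $f$ with frequencies $|m|\le JN$. This costs at most $e^{aJ^2N^2}\epsilon=e^t\epsilon$. By Lemma A.1, the new displacement has $\|\cdot\|_{w'}$-norm at most $\epsilon e^{-16t}+4\epsilon^2\le\epsilon e^{-t}$.

Repeating this $J$ times costs at most $2e^{t-Bt/2}$ per factor. Altogether,
$$
\mathcal U(w,e^{-Bt})\xrightarrow{\ e^{64t},\ e^{-t/2}\ }\mathcal U(16w,e^{-256Bt}).
$$
The right side is the left side with $16w$ in place of $w$, so the reduction can be iterated. Put $t_l=256^lt$. After $l$ rounds there are at most $\exp(64\sum_{i<l}t_i)\le e^{t_l/3}$ factors, each within $e^{-Bt_l}$ of the identity in the supremum norm. The total cost is at most $\sum_ie^{t_i/3-t_i/2}\le2e^{-t/6}$.

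Delete these factors one at a time, starting from the outermost. The maps to the left of the factor being deleted have total length at most $1$, so their composition has Lipschitz constant at most $e^C$. The deletions therefore change $T$ by at most $e^Ce^{t_l/3-Bt_l}$, which tends to zero as $l\to\infty$. Lower semicontinuity gives $\ell(T)\le2e^{-t/6}$.

Thus there are $A_0,\gamma_0>0$ such that, for large $w$,
$$
T\in\mathcal U(w,e^{-A_0w^2})\quad\Longrightarrow\quad\ell(T)\le e^{-\gamma_0w^2}. \tag{A.8}
$$

*Step 2: the sharp exponent.* Choose $R\ge1$ with $4\gamma_0R^2\ge(8R+1)/\sigma^2$. Apply Lemma A.3 once, with $\kappa/10$ in place of $\kappa$ and $N=2w/\sigma^2$. Then $aN^2=t/2=w^2/\sigma^2$, so the cost is $e^{-(1-0.8\kappa)w^2/\sigma^2}$.

If $A$ is large, $\epsilon=e^{-Aw^2}$ is admissible and every factor satisfies the hypothesis of (A.8) at width $2Rw$. The factors then have total length at most $e^{8Rw^2/\sigma^2-4\gamma_0R^2w^2}\le e^{-w^2/\sigma^2}$. Adding the two bounds proves the lemma. ∎

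### A.4 Proof of Lemma A.3

We first factor a map into pieces that are holomorphic on slabs, each wide in all directions but one. We then widen the remaining direction.

**Lemma A.4.** *For every $\eta>0$ there are an integer $Q\ge0$ and a finite family of norms $\lambda\ge|\cdot|$ on $\mathbb R^d$ with the following properties. Each $\lambda$ has a unit vector $\omega$ such that $|\xi-(\xi\cdot\omega)\omega|\le\eta\lambda(\xi)$ for all $\xi$. For $w\ge2Q+1$ and $\epsilon\le1/2$,*
$$
\mathcal U(w,\epsilon)\xrightarrow{\ 2^Q,\ 0\ }\bigcup_\lambda\mathcal U((w-2Q)\lambda,\epsilon).
$$

*Proof.* For $d=1$ take $Q=0$. Let $d\ge2$.

*Planar splitting.* We claim that a symmetric convex body $K\subset\mathbb R^2$ is the union of two symmetric convex bodies, each with at most $0.99$ times its area.

Let $\|\cdot\|$ be the norm of $K$. By continuity there are $\|\cdot\|$-unit vectors $\alpha,\beta$ with $\|\alpha+\beta\|=\|\alpha-\beta\|=r$, and necessarily $r\ge1$. Replacing them by $(\alpha\pm\beta)/r$ changes $r$ to $2/r$, so we may assume $r\le\sqrt2$ (cf. [19]). Put
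$$
K_\pm=\{s\alpha+t\beta\in K:\ |s\pm t|\le1\}.
$$
On $K$ we have $\big||s|-|t|\big|\le1$, so $K=K_+\cup K_-$. Also $r\min(|s|,|t|)\le1+\big||s|-|t|\big|\le2$ on $K$. Hence $K\subset[-3,3]^2$ in these coordinates.

The set $K\setminus K_\pm$ contains the open triangle with vertices $\alpha,\ \pm\beta,\ (\alpha\pm\beta)/\sqrt2$, and its negative. These have total area $\sqrt2-1>0.36$, which proves the claim.

*Thin bodies.* Split a symmetric convex body $P\subset\mathbb R^d$ into $P\cap\pi^{-1}(K_\pm)$, where $\pi$ projects onto a coordinate plane and $K=\pi P$. Start with the Euclidean unit ball and repeat this for each coordinate plane. After some number $Q$ of generations, every coordinate-plane projection of every body has area at most $\eta^2/d$.

In such a body, any two points satisfy $|\xi\wedge\xi'|\le\eta^2$, since each $2\times2$ minor is bounded by the area of a projection. Let $\xi$ be a longest vector in the body and $\omega=\xi/|\xi|$. The component $\xi'_\perp$ orthogonal to $\omega$ satisfies $|\xi'_\perp|^2\le|\xi||\xi'_\perp|\le\eta^2$. We take the norms of these bodies as our family.

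*Splitting maps.* Each split replaces a norm $\lambda$ by norms $\lambda_\pm$ with $\min(\lambda_+,\lambda_-)=\lambda$. Let $T=\mathrm{id}+f\in\mathcal U((w'+2)\lambda,\epsilon)$, and let $\Pi$ keep the frequencies where $\lambda_+=\lambda$. By (A.1), the equation
$$
g=-\Pi[f\circ(\mathrm{id}+g)]
$$
is a contraction on the real ball $\|g\|_{w'\lambda_+}\le\epsilon$. Its solution satisfies
$$
T\circ(\mathrm{id}+g)=\mathrm{id}+(1-\Pi)[f\circ(\mathrm{id}+g)]\in\mathcal U(w'\lambda_-,\epsilon).
$$
Apply this in each of the $Q$ generations. ∎

For $n\in\mathbb Z^d\setminus\{0\}$, use coordinates $(u,y)=|n|Ox\in\mathbb R\times\mathbb R^{d-1}$, where $O$ is orthogonal and $u=n\cdot x$. Every period of the torus has its $u$-component in $2\pi\mathbb Z$. Let $\mathcal V_n(t,s,\epsilon)$ consist of the real maps whose displacement, in these coordinates, is holomorphic and bounded by $\epsilon$ on $\{|\mathrm{Im}\,u|<t,\ |\mathrm{Im}\,y|<s\}$. For $t,s\ge1$ and $\epsilon<1$, Cauchy's estimate shows that these maps are diffeomorphisms.

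**Lemma A.5.** *For every integer $M\ge9$ there is $L\ge2$ such that, for all $n$, $t\ge L$, $s\ge2$ and $\epsilon\le L^{-2}$,*
$$
\mathcal V_n(t,s,\epsilon)\xrightarrow{\ M,\ \ 30e^{a|n|^2-t}\ }\mathcal V_n\big(t+\log(M/8),\ s-1,\ L\epsilon\big).
$$

*Proof.* Put $r=e^{-t}$ and $\delta_0=1/(3M^2)$. Constants $C$ depend only on $M$, and we take $r$ and $\epsilon$ small in terms of $M$. For a compact set $F\subset\{|\zeta|\le3\}$ with $0$ in its interior, define
$$
\Omega(F,s)=\{(u,y):\ e^{iu}\notin rF,\ \ e^{i\bar u}\notin rF,\ \ |\mathrm{Im}\,y|<s\}.
$$
This open set may be disconnected. Let $\mathcal A(F,s)$ be the space of bounded, periodic, holomorphic maps $f:\Omega(F,s)\to\mathbb C^d$ with $f(\bar z)=\overline{f(z)}$, under the supremum norm.

Below, $K$ is the closed unit disc, the unit circle, or an arc of that circle, and $K^\delta$ is its closed $\delta$-neighbourhood. For $b\in K$ and $\delta_0\le\delta\le1/M$, we say that $T$ has *type* $(K,b,\delta)$ if $T-\mathrm{id}$ extends to an element of $\mathcal A(K^\delta-b,s-\delta)$. Its *size* is the norm of this extension. We use two operations, each multiplying the size by at most $C$.

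**Moving the base point.** *If $T$ has type $(K,b,\delta)$ and $b'\in K$, there is a map $g$ with $\ell(g)\le2re^{a|n|^2}|b'-b|$ such that $gTg^{-1}$ has type $(K,b',\delta+\delta_0)$.*

Put $\xi=r(b'-b)$. Let $g$ be the flow of $2|n|^{-2}n\sin(n\cdot x-\arg\xi)$ for time $\operatorname{artanh}|\xi|$. This field has norm at most $\sqrt2e^{a|n|^2}$, which gives the length bound. The map $g$ fixes $y$ and acts on $\zeta=e^{iu}$ by
$$
\mu(\zeta)=\frac{\zeta-\xi}{1-\bar\xi\zeta},\qquad\text{so that}\qquad g'(u)=\frac{1-|\xi|^2}{(1-\xi e^{-iu})(1-\bar\xi e^{iu})}.
$$

The points $0$ and $-\xi$ are joined by a path in $r(K-b')$. Off that path, $\Lambda(\zeta)=\log(1+\xi/\zeta)$ has a holomorphic branch vanishing at infinity. So $g^{-1}$ extends to the new domain as
$$
G(u)=u-i\big[\Lambda(e^{iu})-\overline{\Lambda(e^{i\bar u})}\big].
$$
It satisfies $e^{iG(u)}=\mu^{-1}(e^{iu})$ and $G(\bar u)=\overline{G(u)}$. For $|\zeta|\le3r$ we have $\mu(\zeta)=\zeta-\xi+O(r^3)$. Hence $\mu(r(K^\delta-b))\subset r(K^{\delta+\delta_0}-b')$, and $G$ maps the new domain into the old one.

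Write $T-\mathrm{id}=(f_1,f_\perp)$, evaluated at $(G(u),y)$. The displacement of $gTg^{-1}$ is
$$
\Big(f_1\int_0^1g'(G(u)+\tau f_1)\,d\tau,\ \ f_\perp\Big).
$$
On the old domain, $e^{iu}$ and $e^{i\bar u}$ stay at distance at least $\delta_0r$ from $\xi$. So both factors in the denominator of $g'$ have modulus at least $\delta_0/3$ there, and $|g'|\le C$ within distance $1/C$ of that domain. The displayed expression is therefore the required extension.

**Splitting.** *If $K=K_1\cup K_2$, $b\in K_1\cap K_2$ and $T$ has type $(K,b,\delta)$, then $T=T_2T_1^{-1}$ with $T_i$ of type $(K_i,b,\delta+2\delta_0)$.*

Put $F=K^{\delta+\delta_0}-b$, $F_i=F\cap(K_i^{\delta+2\delta_0}-b)$ and $s'=s-\delta-\delta_0$. Choose a smooth cutoff $\chi$, supported in $K_1^{\delta+2\delta_0}-b$ and equal to $1$ near $K_1^{\delta+\delta_0}-b$. Then
$$
F\cap\operatorname{supp}\chi\subset F_1,\qquad F\cap\operatorname{supp}(1-\chi)\subset F_2. \tag{A.9}
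$$
Let $\chi_+(u)=\chi(e^{iu}/r)$, $\chi_-(u)=\chi_+(\bar u)$ and $C_1=\log(3/\delta_0)$. The function $\bar\partial\chi_+$ is bounded by $C$ and supported in the strip $|\mathrm{Im}\,u-t|\le C_1$. All our domains lie in $|\mathrm{Im}\,u|<t+C_1$.

Extend $\varphi\in\mathcal A(F,s')$ by zero in $u$, and define the following variant of Vitushkin's localization operator [18]:
$$
P_+\varphi(u,y)=\chi_+(u)\varphi(u,y)-\frac1\pi\int_{\mathbb C}\bar\partial\chi_+(v)\,\varphi(v,y)\Big[\frac1{u-v}-\frac1{u-v-3iC_1}\Big]dA(v).
$$
For $\mathrm{Im}\,u<t+C_1$ and $v$ in the strip, the second fraction has no pole, and the bracket has modulus at most
$$
\frac{3C_1}{|u-v|\max(C_1,|\mathrm{Re}(u-v)|)}.
$$
The integral of this bound over the strip is at most $C$, uniformly in $u$ and $t$. Thus $|P_+\varphi|\le C\|\varphi\|$. Moreover $P_+\varphi$ is periodic, holomorphic in $y$, and satisfies $\bar\partial_uP_+\varphi=\chi_+\bar\partial_u\varphi$ in the sense of distributions.

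Put $P_1\varphi(z)=P_+\varphi(z)+\overline{P_+\varphi(\bar z)}$ and $P_2=1-P_1$. Then $\bar\partial_uP_1\varphi=(\chi_++\chi_-)\bar\partial_u\varphi$. By (A.9), $P_i$ maps $\mathcal A(F,s')$ to $\mathcal A(F_i,s')$ with norm at most $C$.

The displacement $f=T-\mathrm{id}$ is bounded and holomorphic within distance $1/C$ of $\Omega(F,s')$. By Cauchy's estimate, $v\mapsto-P_1[f\circ(\mathrm{id}+v)]$ is a contraction on a ball of radius $C\|f\|$ in $\mathcal A(F_1,s')$. For its fixed point, $T_1=\mathrm{id}+v$ and $T_2=\mathrm{id}+P_2[f\circ(\mathrm{id}+v)]$ satisfy $TT_1=T_2$, as required.

**Going around the circle.** Let $b_j=e^{2\pi ij/M}$, let $I_j$ be the arc from $b_{j-1}$ to $b_j$, and let $J_j=I_j\cup\dots\cup I_M$.

A map in $\mathcal V_n(t,s,\epsilon)$ has type $(\text{disc},0,\delta_0)$. Move its base point to $b_1$. Replacing the disc by the circle $J_1$ only adds new components to the domain, and we extend the displacement by zero on them.

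For $j=1,\dots,M-1$, split $J_j=I_j\cup J_{j+1}$ at $b_j$. Keep the factor attached to $I_j$, and move the base point of the other factor to $b_{j+1}$.

This uses $M$ moves and $M-1$ splits. It leaves $M$ factors of size at most $C\epsilon$ and of types $(I_j,b_j,\delta)$, with $\delta\le3M\delta_0=1/M$. Each move inserts one map $g$ and its inverse, so the cost is at most $4(1+2\pi)re^{a|n|^2}\le30re^{a|n|^2}$. Finally $I_j^\delta-b_j\subset\{|\zeta|\le8/M\}$, so each factor lies in the stated class. ∎

*Proof of Lemma A.3.* Apply Lemma A.4 with $\eta=\kappa/(14R)$. For large $B$ we have $w-2Q\ge(1-\kappa)w$.

Consider one factor, with norm $\lambda$ and direction $\omega$. Obtain $n\in\mathbb Z^d$ by rounding $N\omega$ towards zero, and put $\nu=n/|n|$. For large $B$, $(1-\kappa)N\le|n|\le N$ and $|\nu-\omega|\le\eta$. If $|\nu\cdot Y|\le(1-2\kappa)w$ and $|Y|\le7Rw$, then
$$
|m\cdot Y|\le\lambda(m)\big(|\nu\cdot Y|+2\eta|Y|\big)\le(1-\kappa)w\lambda(m).
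$$
So the displacement is bounded by $\epsilon$ at all points with such an imaginary part $Y$. In the coordinates $(u,y)$, the factor therefore belongs to $\mathcal V_n((1-3\kappa)t,\,5Rt,\,N\epsilon)$.

Fix $M$ with $\Delta=\log(M/8)\ge10R/\kappa$. Apply Lemma A.5 for $j=\lceil3Rt/\Delta\rceil\le0.3\kappa t+1$ generations. Since $N\le e^t$ and $\epsilon\le e^{-Bt}$, its hypotheses hold throughout when $B$ is large. Note that $8^j\le8e^{0.63\kappa t}$.

For large $B$, the number of factors is at most $2^QM^j=2^Q8^je^{j\Delta}\le e^{4Rt}$. The cost is at most
$$
2^Q\sum_{i<j}M^i\cdot30e^{aN^2-(1-3\kappa)t-i\Delta}\ \le\ 5\cdot2^Q8^je^{aN^2-(1-3\kappa)t}\ \le\ e^{aN^2-(1-4\kappa)t}.
$$

Each final factor lies in $\mathcal V_n(3Rt,3Rt,L^jN\epsilon)$. In the original coordinates its displacement is holomorphic and bounded by $L^jN\epsilon$ on $|\mathrm{Im}\,z|<3Rw$. Its Fourier coefficients are thus at most $L^jN\epsilon e^{-3Rw|m|}$. Its $\|\cdot\|_{2Rw}$-norm is at most $CL^jN\epsilon\le e^{Bt/2}\epsilon$. ∎

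### A.5 Proof of Theorem 3.4

Put $E=\log(1/\epsilon)$. For a path $\phi_t$ of length $\ell$, let $q_t$ solve $\partial_tq_t=-\nabla\cdot(\phi_tq_t)$ with $q_0=1$.

*Part 1.* Suppose that $q_1=1+\epsilon f$ and $\ell=O(\epsilon)$ along a sequence $\epsilon\to0$. Put $\bar\phi=\int_0^1\phi_t\,dt$. Since $\|q_t-1\|_\infty=O(\ell)$, for each fixed $m$ we have
$$
\epsilon\hat f(m)=-im\cdot\hat{\bar\phi}(m)+O(\epsilon^2).
$$
Use $\ell\ge\|\bar\phi\|_{\mathcal H}$, keep finitely many frequencies, and let $\epsilon\to0$. Letting the set of frequencies grow gives the lower bound.

If $f\in\mathcal H_1$, then $|\epsilon\hat f(m)|\le C|m|e^{-h_E(m)}$. By (A.4), $\mathcal N(\epsilon f)\le\epsilon^{1-o(1)}$. Theorem 3.2 gives the upper bound.

*Part 2.* Let $\kappa=(1-1/\theta)/8$. Let $h$ be the weight $h_{(1-\kappa)E}$ formed with $\theta a$ in place of $a$. By (A.4), $\|\epsilon f\|_{h+2}\le\epsilon^{\kappa-o(1)}$.

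Let $T$ be the Moser map from $1$ to $1+\epsilon f$, and let $\mathrm{id}+g$ be its composition with the flow of $-\epsilon\psi_f$. By (A.7) and Lemma A.1, $\|g\|_h\le\epsilon^{3\kappa/2}$ for small $\epsilon$.

Let $j$ attain the minimum in $h(m)$. If $j=1$, then $\frac32\kappa E+h(m)\ge(1+\kappa/2)E+a|m|^2$. If $j\ge2$, then (A.2) gives $\theta a|m|^2/j\ge jE/4$. Hence $(\theta-1)a|m|^2/j\ge2\kappa jE$, and $h(m)\ge j(1+\kappa)E+a|m|^2/j$.

In both cases $|\hat g(m)|\le\exp(-h_{(1+\kappa/2)E}(m))$, so $\mathcal N(g)\le\epsilon^{1+\kappa/2}$. Theorem 3.2 gives $\ell(\mathrm{id}+g)=o(\epsilon)$. Therefore $\ell(T)\le\epsilon\|\psi_f\|_{\mathcal H}+o(\epsilon)$, which matches part 1.

*Part 3.* For $n\in\mathbb Z^d$, put $\epsilon=\epsilon_n=e^{-a|n|^2}$. We claim that for every nonzero $f\in\mathcal H_1$, as $|n|\to\infty$,
$$
B_n(f):=\frac{e^{2a|n|^2}}{|n|}\big|\widehat{f^2}(2n)\big|\le C\Big(\frac{W(\epsilon_n)}{\epsilon_n}\Big)^2+o(1). \tag{A.10}
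$$

Take a path to $1+\epsilon f$ of length $\ell\le2W(\epsilon)=\epsilon^{1+o(1)}$, and let $h=h_{E/2}$. By (A.5) and (A.6), both $\int\|\phi_t\|_{h+2}\,dt$ and $\sup_t\|q_t-1\|_{h+2}$ are at most some $\rho=\epsilon^{1/2-o(1)}$. Put
$$
g_t=-\nabla\cdot\phi_t,\qquad Q_1=\int_0^1g_t\,dt,\qquad Q_2=-\iint_{s<t}\nabla\cdot(\phi_tg_s)\,ds\,dt .
$$
Iterating the integral form of the continuity equation gives
$$
\|\epsilon f-Q_1\|_{h+1}\le\rho^2,\qquad\|\epsilon f-Q_1-Q_2\|_h\le\rho^3,\qquad\|Q_1^2-\epsilon^2f^2\|_h\le2\rho^3 .
$$

We compare coefficients at frequency $2n$. We have $h(2n)=E\min_j(j/2+4/j)=17E/6$, so the two cubic errors contribute at most $\epsilon^{13/3-o(1)}$. The linear terms $\epsilon\hat f(2n)$ and $\hat Q_1(2n)$ are at most $\epsilon^{5-o(1)}$. For the quadratic term,
$$
\hat Q_2(2n)=\iint_{s<t}\sum_{r\in\mathbb Z^d}\big[2\hat g_t(n+r)+2ir\cdot\hat\phi_t(n+r)\big]\,\hat g_s(n-r)\,ds\,dt .
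$$
By symmetry in $s$ and $t$, the first summand contributes exactly $\widehat{Q_1^2}(2n)$. The second contributes at most
$$
\ell^2\sum_r|r|\,|n-r|\,e^{-2a|n|^2-2a|r|^2}\le C|n|\ell^2\epsilon^2 .
$$
Thus $\epsilon^2|\widehat{f^2}(2n)|\le C|n|\ell^2\epsilon^2+\epsilon^{13/3-o(1)}$. Dividing by $|n|\epsilon^4$ proves (A.10).

The function (5) has $\|f\|_{\mathcal H_1}^2=\sum_l1/(2l^2)<\infty$. Its Fourier coefficients are nonnegative, so $\widehat{f^2}(2n)\ge\hat f(n)^2$. For $n=2^l\mathbf e_1$ this gives $B_n(f)\ge2^l/(4l^2)\to\infty$.

Each $B_n$ is continuous on $\mathcal H_1$, so $\{f:\sup_{n\ne0}B_n(f)=\infty\}$ is a $G_\delta$ set. It contains every sum of a mean-zero trigonometric polynomial and a tail of (5), because the cross terms at frequency $2n$ are $e^{-4a|n|^2+O(|n|)}$ at most. Such sums are dense in $\mathcal H_1$. ∎

### A.6 Proof of Theorem 3.5

Put $E=\log(1/\epsilon)$.

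*Upper bound.* The path $p_s$, $\beta\le s\le\beta+\epsilon$, is transported by the velocity $\psi_{\partial_sp_s}/p_s$. Since $\|V\|_{w+2}\le Ce^{Kw}$, submultiplicativity bounds the $\|\cdot\|_{w+2}$-norm of this velocity by $\exp(C'e^{Kw})$.

Take $w=K^{-1}\log(E/2C')$. By Lemma A.1, the resulting transport map lies in $\mathcal U(w,e^{-E/2})$. Since $E/w^2\to\infty$, Lemma 3.1 applies for every fixed $\kappa$ once $\epsilon$ is small. This gives the upper bound.

*Lower bound.* We use a complex contour integral that short flows almost preserve. Write the leading term of $V$ as $c_0\cos K(x-x_0)$, with $c_0>0$. Then
$$
\mathrm{Re}\,V(z)\ge ce^{K|\mathrm{Im}\,z|}\qquad\text{when }|\mathrm{Re}\,z-x_0|\le1/K\text{ and }|\mathrm{Im}\,z|\text{ is large}. \tag{A.11}
$$
So the function
$$
I(s)=\int_{\mathbb R}p_s(x_0+iy)\,dy
$$
is analytic for $s>0$.

This function is not constant. As $s\to0$, the normalizing constant of $p_s$ tends to $1$. The set of $y$ with $s|V(x_0+iy)|\le1/3$ has measure tending to infinity, and $\mathrm{Re}\,e^{-sV}\ge1/2$ on it. The remaining $y$ satisfy $|y|\ge K^{-1}\log(1/s)-C$, and contribute $O(1)$ by (A.11). Thus $\mathrm{Re}\,I(s)\to\infty$. It follows that, for some integer $k\ge1$ and all small $\epsilon$,
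$$
|I(\beta+\epsilon)-I(\beta)|\ge c\epsilon^k. \tag{A.12}
$$

Let $\delta=W_{\mathcal H}(p_{\beta+\epsilon},p_\beta)$, which is positive and tends to zero. Choose a map $T$ pushing $p_{\beta+\epsilon}$ to $p_\beta$ with $\ell(T)\le2\delta$. Fix $\eta\in(0,1)$, and now put $w=\sigma\sqrt{(1-\eta)\log(1/\delta)}$.

By (A.6) and (4), $T$ is holomorphic on $|\mathrm{Im}\,z|<w+1$, and $T(z)-z=o(1)$ uniformly there. The identity $p_{\beta+\epsilon}=(p_\beta\circ T)\,T'$ extends to this strip. Integrating it along the vertical segment gives
$$
\int_{x_0-iw}^{x_0+iw}p_{\beta+\epsilon}(z)\,dz=\int_{T(x_0-iw)}^{T(x_0+iw)}p_\beta(z)\,dz .
$$
By (A.11), the two sides differ from $iI(\beta+\epsilon)$ and $iI(\beta)$, respectively, by $O(\exp(-c'e^{Kw}))$. Comparison with (A.12) gives $Kw\le\log E+O(1)$, that is,
$$
(1-\eta)\log(1/\delta)\le\frac{(\log E+O(1))^2}{\sigma^2K^2}.
$$
Since $\eta$ is arbitrary, the lower bound follows. ∎
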